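# Every Nearly Minimax Procedure for Detecting a Brownian Drift Has an Asymptotically Exponential Time to False Alarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a drift in $m$-dimensional standard Brownian motion. The post-change drift is only known to lie in a given set, bounded and bounded away from zero. The risk of a procedure is Pollak's worst-case delay, multiplied by the Kullback–Leibler number and maximized over that set. Randomization is allowed. We prove that if any procedure has mean time to false alarm $\gamma$ and risk within $\varepsilon$ of the minimum, then its time to false alarm is within Kolmogorov distance $1-e^{-\varepsilon}+O(\gamma^{-1/2}\log^2\gamma)$ of the exponential law. The term $1-e^{-\varepsilon}$ is sharp: the possible limit laws are exactly those with mean one and hazard rate at least $e^{-\varepsilon}$. The proof needs no knowledge of the optimal procedure. It converts a departure from exponentiality into a reduction of the delay for all drifts in the set at once. It also shows that for finitely many drifts the minimax risk is $\log\gamma+\text{const}+o(1)$. The asymptotic bound holds under Lorden's criterion as well. A version with a non-sharp constant holds for i.i.d. discrete-time data with a known pre-change law and likelihood ratios having a moment of order greater than two.

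## 1. Introduction

A sequential change-point detection procedure watches a stream of data and must decide when the law of the stream has changed. It is judged by how long it takes to react to a real change and by how long it stays silent when nothing happens. The second quantity is a random variable, but the classical theory constrains only its mean. This paper asks what optimality implies about the rest of its distribution.

Our main model is
$$dX_t=\mu\,\mathbf 1_{\{t>\nu\}}\,dt+dB_t,\qquad X_0=0, \tag{1.1}$$
where $B$ is standard Brownian motion in $\mathbb R^m$, the change-point $\nu$ is unknown and nonrandom, and $\mu\ne0$. Write $\mathbb P_\nu^\mu$ for the corresponding law, $\mathbb P_\infty$ for the law with no change, and $I_\mu=|\mu|^2/2$. A *procedure* is a possibly randomized stopping time $T$ with $\mathbb P_\infty(T>0)>0$. Its average run length to false alarm and its worst-case delay in the sense of Pollak (1985) are
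$$\mathrm{ARL}(T)=\mathbb E_\infty T,\qquad \mathrm{SADD}_\mu(T)=\sup_{\nu:\ \mathbb P_\infty(T>\nu)>0}\mathbb E_\nu^\mu[T-\nu\mid T>\nu].$$

Run-length distributions have been studied one family of procedures at a time. Our starting point is Polunchenko (2016a), who found the exact pre- and post-change survival functions of the Generalized Shiryaev–Roberts (GSR) stopping time in (1.1), for $m=1$ and known $\mu$. Polunchenko (2017) showed that the pre-change law is asymptotically exponential. Pollak and Tartakovsky (2009) proved exponential limits for a class of Markov statistics that includes CUSUM and Shiryaev–Roberts. See also Yakir (1995) and, for the generalized likelihood ratio rule, Siegmund and Venkatraman (1995). All of these arguments begin with an explicit detection statistic.

Such results matter because they are the usual justification for constraining only the ARL. That practice was questioned by Mei (2008) and recently by Ramdas (2026), since a large mean is compatible with frequent early alarms. Results about particular statistics do not settle the matter, because optimizing under an ARL constraint might favor a procedure with a badly shaped run length. Nor can one simply inspect the optimum. For a single alternative, some nearly minimax procedures are known (Pollak, 1985; Tartakovsky et al., 2012; Polunchenko, 2016b). But the exact discrete-time optimum is characterized by an infinite linear program, which leads to time-varying weights and boundaries (Tajer, 2026). Several alternatives are harder still; see Hadjiliadis and Moustakides (2006).

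We can now state our problem. Fix a set of drifts $\mathcal M\subset\mathbb R^m$ with
$$0<\inf_{\mu\in\mathcal M}|\mu|\le\sup_{\mu\in\mathcal M}|\mu|<\infty. \tag{1.2}$$
This covers a known drift, a drift of unknown sign or direction, an interval of magnitudes, and multichannel problems. Put
$$\mathcal R(T)=\sup_{\mu\in\mathcal M}I_\mu\,\mathrm{SADD}_\mu(T),\qquad \mathcal R^*(\gamma)=\inf\{\mathcal R(T):\mathrm{ARL}(T)\ge\gamma\}.$$
For a procedure with $\mathrm{ARL}(T)=\gamma<\infty$, define its excess risk and its distance from exponentiality by
$$\varepsilon(T)=\mathcal R(T)-\mathcal R^*(\gamma),\qquad \delta(T)=\sup_{t\ge0}\big|\mathbb P_\infty(T>t)-e^{-t/\gamma}\big|.$$
How large can $\delta(T)$ be, given $\varepsilon(T)$? We prove that, uniformly over all procedures,
$$\delta(T)\le1-e^{-\varepsilon(T)}+O\big(\gamma^{-1/2}\log^2\gamma\big), \tag{1.3}$$
and we find all limit laws of $T/\gamma$ compatible with a given excess. In particular, every nearly minimax sequence of procedures, meaning one with $\varepsilon\to0$ as $\gamma\to\infty$, has the same exponential limit as the GSR stopping time. We know of no earlier theorem that derives the false-alarm law from optimality alone.

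The proof draws on four existing ideas. Looking for a period with a low false-alarm rate is the device behind the lower bounds of Lai (1998). Stopping once an alarm has become likely is stochastic curtailment (Lan et al., 1982). We bound the time that curtailment saves by the information argument of Wald (1947). Starting from a quasi-stationary law is due to Pollak (1985). The new point is that these steps can be combined for an arbitrary stopping time, without reference to $\mu$ and with asymptotically no loss.

Section 2 collects preliminary facts. Section 3 proves the main results and then treats Lorden's criterion and discrete time. Section 4 evaluates the cost of several non-exponential laws, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal F_t$ be generated by $(X_s)_{s\le t}$ and an independent random element that carries all the randomization. The measures $\mathbb P_\nu^\mu$ and $\mathbb P_\infty$ agree on $\mathcal F_\nu$ and are equivalent on every $\mathcal F_t$. We make the filtration right-continuous and add these common finite-time null sets. Every $\mathbb P_\infty$-martingale then has a continuous version. Write $S(t)=\mathbb P_\infty(T>t)$. The delay of Lorden (1971) is
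$$\mathrm{ESADD}_\mu(T)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\mathbb E_\nu^\mu[(T-\nu)^+\mid\mathcal F_\nu]\ \ge\ \mathrm{SADD}_\mu(T).$$

Two elementary operations increase neither kind of delay, for any $\mu$.

*Killing.* Replace $T$ by $T\wedge V$, where $V$ is independent of everything else. An exponential $V$ can be used to lower the ARL to any smaller positive value.

*Aging.* Suppose $S(s)>0$. Simulate a pre-change history of length $s$, including the randomization, conditioned on $T>s$. Append the real observations and run $T$, with the clock reset to zero. The resulting procedure $T^{(s)}$ has survival function $S(s+t)/S(s)$. Its delay for a change at $\nu$ is the delay of $T$ for a change at $s+\nu$.

We measure the local false-alarm rate by discounting. For $\alpha>0$ and $S(s)>0$, put
$$\varphi_s=\mathbb E_\infty\big[e^{-\alpha(T-s)}\mid T>s\big],\qquad \lambda_s=\frac{\alpha\varphi_s}{1-\varphi_s}. \tag{2.1}$$
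If $T$ is exponential, $\lambda_s$ is its rate. For $0<h\le1$, let $\mathfrak F_h$ be the set of distribution functions $F$ on $[0,\infty)$ with mean one for which $e^{ht}(1-F(t))$ is nonincreasing. These are the mean-one laws with hazard rate at least $h$, atoms being allowed. The only member of $\mathfrak F_1$ is the standard exponential law.

**Lemma 2.1.** *Let $\mathrm{ARL}(T)=\Gamma<\infty$ and $\alpha\Gamma\ge1$. Put $h=\Gamma\inf_s\lambda_s$.*

*(a) We have $h\le1$. If $h=1$, then $\lambda_0=1/\Gamma$.*

*(b) We have $\delta(T)\le1-h+(1+\log(\alpha\Gamma))/(\alpha\Gamma)$.*

*(c) If, along a sequence, $\alpha_n\Gamma_n\to\infty$ and $\liminf h_n\ge h_*>0$, then $T_n/\Gamma_n$ is tight under $\mathbb P_\infty$ and all its limit laws belong to $\mathfrak F_{h_*}$.*

*Proof.* We may assume $\rho:=h/\Gamma>0$. Let $Z$ be an independent exponential variable of rate $\alpha$, and set
$$u(s)=\mathbb P_\infty(T>s+Z)=S(s)(1-\varphi_s).$$
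This function is absolutely continuous, and $u'=\alpha(u-S)=-\lambda_su$ almost everywhere on $\{S>0\}$. Hence $e^{\rho s}u(s)$ is nonincreasing. Moreover,
$$\int_0^\infty u=\Gamma-\frac{u(0)}\alpha,\qquad u(0)\le\frac{\alpha}{\alpha+\lambda_0}\le\frac\alpha{\alpha+\rho}.$$
Therefore $\Gamma\le u(0)(1/\rho+1/\alpha)\le1/\rho$, and equality forces $\lambda_0=\rho$. This proves (a).

For (b), we first have the lower bound
$$S(t)\ge u(t)\ge\rho\int_t^\infty u\ge h-\frac\rho\alpha-(1-e^{-\rho t})\ge e^{-t/\Gamma}-(1-h)-\frac1{\alpha\Gamma}.$$
For $0\le y\le t$ we have $u(t-y)\ge S(t)(1-e^{-\alpha y})$, and so
$$S(t)\le e^{-\rho t}+\rho y+e^{-\alpha y}.$$
This is trivially true for $y>t$ too. Take $y=\alpha^{-1}\log(\alpha\Gamma)$. Since $x^h\le1-h+x$ on $[0,1]$, we have $e^{-\rho t}\le e^{-t/\Gamma}+1-h$, and (b) follows.

For (c), note that $Z_n/\Gamma_n\to0$ in $L^1$. The monotonicity of $e^{h_nt}u_n(\Gamma_nt)$ therefore passes to any limit law. The bound $u_n(\Gamma_nt)\le e^{-h_nt}$ gives uniform integrability, so the limit has mean one. ∎

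We also need a rough upper bound on the optimal risk. It comes from a standard construction.

**Lemma 2.2.** *Under (1.2) there are procedures with ARL $\gamma$ and $\sup_{\mathcal M}I_\mu\,\mathrm{ESADD}_\mu\le(1+o(1))\log\gamma$ as $\gamma\to\infty$. If $\mathcal M$ is finite, the bound can be taken to be $\log\gamma+O(1)$.*

*Proof.* Let $\mu_1,\dots,\mu_N\in\mathcal M$ be an $r$-net of $\mathcal M$, with $r^2/2<\inf I_\mu$. Put
$$\Lambda^j_t=\exp(\mu_j\cdot X_t-I_{\mu_j}t),\qquad R^j_t=\int_0^t\frac{\Lambda^j_t}{\Lambda^j_s}\,ds,$$
and stop when $\sum_jR^j_t$ reaches $N\gamma$. Since $\sum_jR_t^j-Nt$ is a $\mathbb P_\infty$-martingale, the ARL is $\gamma$.

Given $\mu$, choose $j$ with $|\mu-\mu_j|\le r$. After the change, $\log\Lambda^j$ is a Brownian motion with drift at least $I_\mu-r^2/2$. For $t\ge\nu+1$, Jensen's inequality gives
$$\log R_t^j\ge\log\frac{\Lambda^j_t}{\Lambda^j_{\nu+1}}+\xi,\qquad \xi=\int_\nu^{\nu+1}\log\frac{\Lambda^j_{\nu+1}}{\Lambda^j_s}\,ds.$$
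The Gaussian variable $\xi$ is independent of $\mathcal F_\nu$, and $\mathbb E|\xi|$ is uniformly bounded. Thus
$$\mathrm{ESADD}_\mu\le1+\frac{\log(N\gamma)+\mathbb E|\xi|}{I_\mu-r^2/2}.$$
Let $r\to0$ slowly, or take $r=0$ if $\mathcal M$ is finite. ∎

## 3. The Main Result

By Lemma 2.1, a procedure that is far from exponential has an age at which its false-alarm rate is below average. We start it at that age and spend the unused false alarms on making it faster. We then restart it often enough that it stays near that age.

### 3.1. Accelerating an arbitrary procedure

**Lemma 3.1.** *Let $T$ be a procedure, $\alpha>0$ and $K\ge1$. There is a stopping time $\tau\le T$ such that*
$$\mathbb E_\infty e^{-\alpha\tau}\le K\,\mathbb E_\infty e^{-\alpha T}, \tag{3.1}$$
*and such that, for all $\mu$ and $\nu$ with $\mathbb E_\nu^\mu T<\infty$,*
$$\mathbb E_\nu^\mu[T-\tau\mid\mathcal F_\nu]\ge\frac{\log K}{I_\mu+\alpha}\quad\text{on }\{\tau>\nu\}. \tag{3.2}$$

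*Proof.* Let $M_t=\mathbb E_\infty[e^{-\alpha T}\mid\mathcal F_t]$, a bounded continuous martingale, and define
$$\tau=\inf\{t\ge0:\ e^{\alpha t}M_t\ge1/K\}.$$
On $\{T<\infty\}$ we have $e^{\alpha T}M_T=1$, so $\tau\le T$. Also $e^{-\alpha\tau}\le KM_\tau$, which gives (3.1).

Let $A\in\mathcal F_\nu$ be a subset of $\{\tau>\nu\}$ with positive probability. On $A\cap\{\tau<\infty\}$, continuity gives
$$\mathbb E_\infty\big[e^{-\alpha(T-\tau)}\mid\mathcal F_\tau\big]=1/K.$$
Let $L$ be the density process of $\mathbb P_\nu^\mu$ with respect to $\mathbb P_\infty$. Multiply the last identity by $L_\tau$, integrate, and change measure on $\{T<\infty\}$. This yields
$$\frac1K=\mathbb E_\nu^\mu\Big[\frac{L_\tau}{L_T}e^{-\alpha(T-\tau)}\,\Big|\,A\Big]
=\mathbb E_\nu^\mu\Big[e^{-\mu\cdot(B_T-B_\tau)-(I_\mu+\alpha)(T-\tau)}\,\Big|\,A\Big].$$
Since $A\in\mathcal F_\tau$ and $T$ is integrable, $B_T-B_\tau$ has conditional mean zero given $A$. Jensen's inequality now gives $(I_\mu+\alpha)\,\mathbb E_\nu^\mu[T-\tau\mid A]\ge\log K$, which is (3.2). ∎

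The rule $\tau$ does not involve $\mu$. Yet for small $\alpha$ it saves essentially $(\log K)/I_\mu$, the amount saved by lowering the threshold of a likelihood ratio test designed for that particular $\mu$.

### 3.2. Removing the memory

**Lemma 3.2.** *Let $\tau$ be a procedure and $\alpha>0$. Put $\varphi=\mathbb E_\infty e^{-\alpha\tau}$, $\beta=\alpha/(1-\varphi)$ and $\lambda=\beta-\alpha$. There is a procedure $\tau^\circ$ with $\mathbb P_\infty(\tau^\circ>t)=e^{-\lambda t}$ such that*
$$\mathrm{SADD}_\mu(\tau^\circ)\le\frac{D}{1-\beta D_0}\tag{3.3}$$
*for every $\mu$ with $\beta D_0<1$, where*
$$D=\beta\int_0^\infty e^{-\alpha a}\,\mathbb E_a^\mu(\tau-a)^+\,da,\qquad D_0=\mathbb E_0^\mu\tau.$$

*Proof.* Let $S_\tau$ be the pre-change survival function of $\tau$. Then $w(a)=\beta e^{-\alpha a}S_\tau(a)$ is a probability density. Draw an initial age $a$ from $w$ and run $\tau^{(a)}$. At each point of an independent Poisson process of rate $\beta$, discard the current copy and start a fresh copy of $\tau$ on the subsequent increments of $X$. Let $\tau^\circ$ be the first alarm, and put $G(t)=\mathbb P_\infty(\tau^\circ>t)$.

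Consider the sub-probability density of the age of the current copy at time $t$, on the event $\{\tau^\circ>t\}$. An age $a>t$ means that there has been no restart, and has density
$$w(a-t)\,e^{-\beta t}\,\frac{S_\tau(a)}{S_\tau(a-t)}=e^{-\lambda t}w(a).$$
An age $a<t$ means that the last restart was at $t-a$, and has density
$$G(t-a)\,\beta e^{-\beta a}S_\tau(a)=G(t-a)\,e^{-\lambda a}w(a).$$
Consequently
$$G(t)=e^{-\lambda t}\int_t^\infty w(a)\,da+\int_0^tG(t-a)e^{-\lambda a}w(a)\,da.$$
The unique locally bounded solution of this renewal equation is $G(t)=e^{-\lambda t}$. It follows that, given $\tau^\circ>\nu$, the age has density $w$ for every $\nu$. Given also that the age is $a$, the history of the current copy is that of $\tau$ conditioned on $\tau>a$.

For a change at $\nu$, the current copy therefore needs a mean time $D$ to alarm if left alone. It is interrupted with probability at most $\beta D$. Each later copy sees only post-change data, runs for a mean time at most $D_0$, and is interrupted with probability at most $\beta D_0$. The mean delay is thus at most $D+\beta D\,D_0/(1-\beta D_0)$, which is (3.3). ∎

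### 3.3. The improvement theorem

**Proposition 3.3.** *Let $\gamma\ge1$ and $\alpha=\gamma^{-1/2}$. Let $T$ have finite ARL, and let $s$ satisfy $\lambda_s\le1/\gamma$. There is a procedure $T^*$ with $\mathbb P_\infty(T^*>t)=e^{-t/\gamma}$ such that, for every $\mu\ne0$ with $d_\mu:=\mathrm{SADD}_\mu(T)\le\sqrt\gamma/4$,*
$$\mathrm{SADD}_\mu(T^*)\le d_\mu+\frac{\log\{(1+\alpha)\gamma\lambda_s\}}{I_\mu}+\alpha d_\mu\Big(1+\frac2{I_\mu}+8d_\mu\Big). \tag{3.4}$$

*Proof.* Put $\varphi_*=1/(1+\alpha\gamma)$, so that $1/(1-\varphi_*)=1+\alpha$. The condition $\lambda_s\le1/\gamma$ says that $\varphi_s\le\varphi_*$. Apply Lemma 3.1 to $T^{(s)}$ with $K=\varphi_*/\varphi_s\ge1$. Since $\varphi_s\le\lambda_s/\alpha$,
$$1/K\le(1+\alpha)\gamma\lambda_s. \tag{3.5}$$
The resulting $\tau$ has $\varphi:=\mathbb E_\infty e^{-\alpha\tau}\le\varphi_*<1$.

Apply Lemma 3.2 to $\tau$. Here $\beta\le\alpha(1+\alpha)\le2\alpha$ and $\lambda\le\alpha^2=1/\gamma$. Kill $\tau^\circ$ at rate $1/\gamma-\lambda$ to obtain $T^*$, which has the required law.

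Fix $\mu$, and write $d=d_\mu$ and $g=(\log K)/(I_\mu+\alpha)$. By (3.2),
$$\mathbb E_a^\mu(\tau-a)^+\le d\,\mathbb P_\infty(T^{(s)}>a)-g\,\mathbb P_\infty(\tau>a).$$
Integrating against $\beta e^{-\alpha a}\,da$ gives
$$0\le D\le d\,\frac{1-\varphi_s}{1-\varphi}-g\le(1+\alpha)d-g.$$
In particular $D\le2d$ and $g\le2d$. Also $D_0\le d$, so $\beta D_0\le2\alpha d\le1/2$. By (3.3),
$$\mathrm{SADD}_\mu(T^*)\le D(1+2\beta D_0)\le d-g+\alpha d+8\alpha d^2.$$
Finally, $g=(\log K-\alpha g)/I_\mu\ge(\log K-2\alpha d)/I_\mu$. Together with (3.5), this proves (3.4). ∎

**Theorem 3.4.** *In model (1.1), let $T$ be any procedure with $\mathrm{ARL}(T)=\Gamma<\infty$, and let $1\le\gamma\le\Gamma$. Put $\eta_\gamma=(3+\log\gamma)/\sqrt\gamma$. There is a single randomized procedure $T^*$, whose time to false alarm is exactly exponential with mean $\gamma$, such that*
$$\mathrm{SADD}_\mu(T^*)\le d_\mu-\frac1{I_\mu}\Big\{\log\frac\Gamma\gamma+\log\frac1{1-\delta(T)+\eta_\gamma}\Big\}+\frac{d_\mu}{\sqrt\gamma}\Big(1+\frac2{I_\mu}+8d_\mu\Big) \tag{3.6}$$
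*for every $\mu\ne0$ with $d_\mu=\mathrm{SADD}_\mu(T)\le\sqrt\gamma/4$.*

*Proof.* Take $\alpha=\gamma^{-1/2}$. By Lemma 2.1(a) there is an $s$ with $\Gamma\lambda_s\le\min\{1,h+\alpha\}$. In particular $\lambda_s\le1/\gamma$. The function $(1+\log x)/x$ decreases for $x\ge1$, and $\alpha\Gamma\ge\sqrt\gamma$. Hence Lemma 2.1(b) gives $h\le1-\delta(T)+\alpha(1+\tfrac12\log\gamma)$. Therefore
$$(1+\alpha)\gamma\lambda_s\le\frac\gamma\Gamma(h+2\alpha)\le\frac\gamma\Gamma\big(1-\delta(T)+\eta_\gamma\big).$$
Substitute this in (3.4). ∎

### 3.4. The false-alarm laws of nearly minimax procedures

**Theorem 3.5.** *In model (1.1), let $\mathcal M$ satisfy (1.2).*

*(i) There are constants $C$ and $\gamma_0$, depending only on $\mathcal M$, such that every procedure with $\mathrm{ARL}(T)=\gamma\in[\gamma_0,\infty)$ satisfies*
$$\delta(T)\le1-e^{-\varepsilon(T)}+C\gamma^{-1/2}\log^2\gamma.$$

*(ii) Let $0\le\varepsilon<\infty$. A distribution $F$ is the $\mathbb P_\infty$-limit law of $T_n/\gamma_n$ for some procedures with $\mathrm{ARL}(T_n)=\gamma_n\to\infty$ and $\limsup\varepsilon(T_n)\le\varepsilon$ if and only if $F\in\mathfrak F_{e^{-\varepsilon}}$. The term $1-e^{-\varepsilon}$ in (i) is asymptotically attained.*

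*(iii) The limit $c_{\mathcal M}=\lim_{\gamma\to\infty}\{\mathcal R^*(\gamma)-\log\gamma\}$ exists in $(-\infty,\infty]$. It is finite if $\mathcal M$ is finite.*

*Proof.* Write $e_\gamma=\gamma^{-1/2}\log^2\gamma$ and $r(\gamma)=\mathcal R^*(\gamma)-\log\gamma$. Whenever $\mathcal R(T)=O(\log\gamma)$, condition (1.2) makes the last terms of (3.4) and (3.6) of order $e_\gamma$, uniformly over $\mathcal M$.

(i) The claim is trivial if $\varepsilon(T)>\log\gamma$. Otherwise $\mathcal R(T)=O(\log\gamma)$ by Lemma 2.2. Theorem 3.4 with $\Gamma=\gamma$ gives
$$\mathcal R^*(\gamma)\le\mathcal R(T^*)\le\mathcal R(T)+\log(1-\delta(T)+\eta_\gamma)+O(e_\gamma).$$
Thus $1-\delta(T)+\eta_\gamma\ge e^{-\varepsilon(T)}-O(e_\gamma)$, as claimed.

(ii) Put $h=e^{-\varepsilon}$. For necessity, take $\alpha_n=\gamma_n^{-1/2}$. For every $s$ with $\gamma_n\lambda_s\le1$, Proposition 3.3 gives
$$\log(\gamma_n\lambda_s)\ge-\varepsilon(T_n)-O(e_{\gamma_n}).$$
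Hence $\liminf_n\gamma_n\inf_s\lambda_s\ge h$, and Lemma 2.1(c) applies.

For sufficiency, observe that $\liminf_{\gamma\to\infty}\{r(\gamma/h)-r(\gamma)\}\le0$. This is trivial for $h=1$. For $h<1$, the opposite would make $r$ grow linearly in $\log\gamma$ along a geometric progression, contrary to Lemma 2.2. So we can choose $\gamma_n\to\infty$ with
$$\mathcal R^*(\gamma_n/h)\le\mathcal R^*(\gamma_n)+\varepsilon+o(1).$$
Apply Theorem 3.4 to nearly optimal procedures, first killed so as to have ARL exactly $\gamma_n/h$. We obtain procedures $T_n^*$ that are exactly exponential with mean $\gamma_n/h$ and have risk at most $\mathcal R^*(\gamma_n/h)+o(1)$.

Given $F\in\mathfrak F_h$, let $V$ be an independent variable in $[0,\infty]$ with $\mathbb P(V>t)=e^{ht}(1-F(t))$. Put $T_n=T_n^*\wedge\gamma_nV$. Then $T_n/\gamma_n$ has law exactly $F$, so $\mathrm{ARL}(T_n)=\gamma_n$. Killing does not increase the risk, so $\varepsilon(T_n)\le\varepsilon+o(1)$. The choice $1-F(t)=he^{-ht}$ gives $\delta(T_n)\ge1-h$, which proves attainment.

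(iii) Let $\gamma\le\Gamma\le\gamma^2$. Take $T$ with ARL exactly $\Gamma$ and $\mathcal R(T)\le\mathcal R^*(\Gamma)+1/\gamma=O(\log\gamma)$. Theorem 3.4 gives
$$r(\gamma)\le r(\Gamma)+O(e_\gamma).$$
Chain this inequality along $\gamma,\gamma^2,\gamma^4,\dots$. The errors sum to $O(e_\gamma)$, so for large $\gamma$ it holds for all $\Gamma\ge\gamma$. Consequently $\liminf r>-\infty$ and $\limsup r\le\liminf r$. Finiteness for finite $\mathcal M$ follows from Lemma 2.2. ∎

**Remark 3.6.** By (iii), $\mathcal R^*(\gamma)\to\infty$. Every procedure of finite risk therefore has finite ARL, so the restriction $\gamma<\infty$ in (i) loses nothing. For one known drift, (iii) was known: by Polunchenko (2016b), $c_{\{\mu\}}=\log I_\mu-1-C_E$, where $C_E$ is Euler's constant.

**Remark 3.7.** The weights $I_\mu$ in the risk serve only to make the result sharp. Suppose the risk is $\sup_{\mathcal M}w_\mu\mathrm{SADD}_\mu(T)$, with weights bounded away from $0$ and $\infty$. Since (3.6) holds for each $\mu$ separately, the proof of (i) goes through with the excess risk multiplied by $\sup_{\mathcal M}I_\mu/w_\mu$.

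### 3.5. Lorden's criterion

Under Lorden's criterion the change may be timed to fall just before a restart. We deal with this by letting successive copies overlap.

**Theorem 3.8.** *In model (1.1), assume (1.2), and define $\mathcal R$, $\mathcal R^*$ and $\varepsilon(T)$ with $\mathrm{ESADD}$ in place of $\mathrm{SADD}$. Suppose that $\mathrm{ARL}(T_n)=\gamma_n\to\infty$ and $\limsup\varepsilon(T_n)\le\varepsilon<\infty$. Then $\limsup\delta(T_n)\le1-e^{-\varepsilon}$, and every $\mathbb P_\infty$-limit law of $T_n/\gamma_n$ belongs to $\mathfrak F_{e^{-\varepsilon}}$.*

*Proof.* Drop the index $n$, and set $\alpha=\gamma^{-1/2}$ and $\ell=\gamma^{1/4}$. By Lemma 2.1, it suffices to rule out that $\gamma\lambda_s\le h'<e^{-\varepsilon}$ along a subsequence, for some ages $s$ and a fixed $h'>0$. Suppose this happens, and fix $K$ with $e^\varepsilon<K<1/h'$.

Let $d_\mu=\mathrm{ESADD}_\mu(T)$, which is $O(\log\gamma)$ uniformly over $\mathcal M$ by Lemma 2.2. Applying Lemma 3.1 to $T^{(s)}$ gives a $\tau$ with
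$$\alpha\,\mathbb E_\infty e^{-\alpha\tau}\le\frac{Kh'}\gamma,\qquad \mathrm{ESADD}_\mu(\tau)\le d'_\mu:=d_\mu-\frac{\log K}{I_\mu+\alpha}.$$
Put $\pi(W)=\mathbb P_\infty(\tau\le W+\ell)$, and let $Z$ be exponential of rate $\alpha$. Then
$$\mathbb E\,\pi(Z)\le e^{\alpha\ell}\,\mathbb E_\infty e^{-\alpha\tau},\qquad \mathbb E[Z;\ \ell\le Z\le\gamma^{3/4}]=\frac{1-o(1)}\alpha.$$
So some $W\in[\ell,\gamma^{3/4}]$ has $\pi(W)/W\le(1+o(1))Kh'/\gamma$.

Start a copy of $\tau$ at each time $jW$, $j\ge0$, with independent randomizations, and withdraw it after time $W+\ell$. Let $T^*$ be the first alarm, and let $J$ be the least index of a copy that alarms before its withdrawal. Copy $j$ is independent of copies $0,\dots,j-2$, so
$$\mathbb P_\infty(J=j)\le\pi(W)\,\mathbb P_\infty(J\ge j-1).$$
Summing over $j$ gives $\mathbb E_\infty J\ge1/\pi(W)-2$. Since $T^*\ge JW$, we get $\mathrm{ARL}(T^*)\ge W/\pi(W)-2W\ge\gamma$ for large $\gamma$.

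At any time $t\ge\nu$, the youngest copy has at least $\ell$ units of life left. Given $\mathcal F_t$, future increments have the same law under $\mathbb P_\nu^\mu$ as under $\mathbb P_t^\mu$. Hence, on $\{T^*>t\}$,
$$\mathbb E_\nu^\mu[(T^*-t)\wedge\ell\mid\mathcal F_t]\le d'_\mu,\qquad \mathbb P_\nu^\mu(T^*>t+\ell\mid\mathcal F_t)\le d'_\mu/\ell.$$
Summing over $t=\nu,\nu+\ell,\nu+2\ell,\dots$ gives
$$\mathrm{ESADD}_\mu(T^*)\le\frac{d'_\mu}{1-d'_\mu/\ell}=d_\mu-\frac{\log K}{I_\mu}+o(1),$$
uniformly over $\mathcal M$. Thus $\varepsilon(T)\ge\log K-o(1)$, which contradicts $K>e^\varepsilon$. ∎

### 3.6. Discrete time

Now let the observations be independent, with a known law $P$ up to time $\nu$ and a law $Q$ afterwards. Procedures take values in $\{1,2,\dots\}\cup\{\infty\}$. For $\mathrm{ARL}(T)=\gamma$, put $\delta(T)=\sup_n|S(n)-(1-1/\gamma)^n|$.

The martingale of Lemma 3.1 can now jump over its threshold, so we accelerate in another way. We raise extra alarms in proportion to the pre-change probability that the next observation would trigger $T$.

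**Theorem 3.9.** *For every procedure $T$ with $\mathrm{ARL}(T)=\gamma\in(1,\infty)$ there is a randomized procedure $T^*$, geometric with mean $\gamma$ under $\mathbb P_\infty$ and depending only on $T$ and $P$, with the following property. If $Q\ll P$, $\|dQ/dP\|_{L^k(P)}\le H$ for some $k>2$, and $d:=\mathrm{SADD}_Q(T)\le\sqrt\gamma/4$, then*
$$\mathrm{SADD}_Q(T^*)\le d-c\,\delta(T)+C\,\frac{d^2+\log\gamma}{\sqrt\gamma},$$
*where $c>0$ and $C$ depend only on $k$ and $H$.*

*Proof.* Put $\alpha=\gamma^{-1/2}$, $z=1/(1+\alpha)$ and $\varphi_*=1/(1+\alpha\gamma)$. Define $\varphi_s=\mathbb E_\infty[z^{T-s}\mid T>s]$ and $\lambda_s=\alpha\varphi_s/(1-\varphi_s)$.

*Choice of age.* Let $Z$ be independent with $\mathbb P(Z=n)=(1-z)z^n$ for $n\ge0$. Then $u(s)=\mathbb P_\infty(T>s+Z)=S(s)(1-\varphi_s)$ satisfies
$$u(s)-u(s+1)=\alpha\{S(s)-u(s)\}=\lambda_su(s),\qquad \sum_su(s)=\gamma-u(0)/\alpha.$$
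Put $\rho=\inf_s\lambda_s$ and $h=\gamma\rho$. The proof of Lemma 2.1, with sums in place of integrals, gives part (a) of that lemma and
$$-(1-h)-\alpha\le S(n)-(1-\rho)^n\le\rho y+z^{y+1}$$
for all integers $y\ge0$. Also $0\le(1-\rho)^n-(1-1/\gamma)^n\le1-h$, as one sees by retaining each success of a Bernoulli$(1/\gamma)$ sequence with probability $h$. Taking $y=\lfloor\alpha^{-1}\log\gamma\rfloor$, we find an $s$ with
$$\varphi_s/\varphi_*\le\min\{1,\ 1-\delta(T)+O(\alpha\log(e\gamma))\}.$$
Set $K=\min\{2,\varphi_*/\varphi_s\}$ and $p=z(K-1)$. Then $0\le p\le1$ and $p\ge\delta(T)-O(\alpha\log(e\gamma))$. For the rest of the proof, write $T$ for $T^{(s)}$.

*Acceleration.* Let $q_n=\mathbb P_\infty(T=n+1\mid\mathcal F_n)$, and let $V_1,V_2,\dots$ be new independent uniform variables. Put
$$\tau=T\wedge\inf\{n\ge1:V_n<pq_n\}.$$
An extra alarm at time $n$ has $\mathbb P_\infty$-probability at most $p\,\mathbb P_\infty(T=n+1)$. Hence $\varphi:=\mathbb E_\infty z^\tau\le(1+p/z)\varphi_s\le\varphi_*$.

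Fix $\nu$ and $Q$, and work under the corresponding law. For $n>\nu$, let $A_n=\{\tau\ge n,\ T>n\}$. Put $a_\nu=\mathbb P(A_{\nu+1})$ and
$$g_\nu=\mathbb E[T-\tau;\ \tau>\nu]=p\,\mathbb E\sum_{n>\nu}\mathbf 1_{A_n}q_n(T-n).$$
We claim that $g_\nu\ge c\,p\,a_\nu$, and may assume $pa_\nu>0$. On $A_{\nu+1}$, either $\tau<T$ or $A_{T-1}$ occurs. By Hölder's inequality, $\mathbb P(T=n+1\mid\mathcal F_n)\le Hq_n^{1-1/k}$. Therefore
$$a_\nu\le g_\nu+H\,\mathbb E\sum_{n>\nu}\mathbf 1_{A_n}q_n^{1-1/k}
\le g_\nu+H\Big(\frac{g_\nu}p\Big)^{1-1/k}\Big(\mathbb E\sum_{n>\nu}\frac{\mathbf 1_{A_n}}{(T-n)^{k-1}}\Big)^{1/k},$$
where the second step is Hölder's inequality again. The last expectation is at most $\zeta(k-1)a_\nu$, where $\zeta(k-1)=\sum_{j\ge1}j^{1-k}$ is finite because $k>2$. So $x=g_\nu/(pa_\nu)$ satisfies
$$1\le x+H\zeta(k-1)^{1/k}x^{1-1/k},$$
which proves the claim with $c=c(k,H)>0$.

*Restarts.* Let $w(n)\propto z^n\,\mathbb P_\infty(\tau>n)$, $n\ge0$, be a probability distribution. The $w$-average of the hazard rate of $\tau$ is $\lambda=\alpha\varphi/(1-\varphi)\le\alpha^2$. Start $\tau$ at an age drawn from $w$. After each observation without an alarm, restart it with probability $b=1-z(1-\lambda)\le2\alpha$.

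After one step the surviving mass at each age $n\ge1$ is $(1-\lambda)w(n)$, and the total surviving mass is $1-\lambda$. So the same holds at age zero, and the alarm time is geometric with parameter $\lambda$. Independent geometric killing raises the parameter to $1/\gamma$ and gives $T^*$. As in Lemma 3.2,
$$\mathrm{SADD}_Q(T^*)\le\frac D{1-bd},\qquad D=\sum_\nu w(\nu)\,\mathbb E_\nu[\tau-\nu\mid\tau>\nu].$$
By the inequalities of Hölder and Jensen, the $w$-average of $\mathbb P_\nu(\tau=\nu+1\mid\tau>\nu)$ is at most $H\lambda^{1-1/k}\le H\alpha$. Also $a_\nu\ge\mathbb P_\nu(\tau>\nu+1)$ and $\mathbb E_\nu(\tau-\nu)^+\le d\,\mathbb P_\infty(T>\nu)-g_\nu$. Hence
$$D\le d\,\frac{1-\varphi_s}{1-\varphi}-cp(1-H\alpha)\le(1+\alpha)d-cp(1-H\alpha).$$
Since $bd\le2\alpha d\le1/2$ and $d\ge1$, the theorem follows. ∎

In particular, consider any family of alternatives sharing the same $k$ and $H$. If a procedure's worst-case delay over the family is $o(\gamma^{1/4})$ and is within $o(1)$ of the optimum, then $\delta(T)\to0$.

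## 4. A Numerical Illustration

Theorem 3.5(ii) assigns a price to each mean-one law $F$. Let $h_F$ be the largest $h$ with $F\in\mathfrak F_h$, or zero if there is none. The least asymptotic excess risk compatible with the limit law $F$ is $\log(1/h_F)$. For one known drift, this is an extra delay of $(2/\mu^2)\log(1/h_F)$. The table evaluates it for the two drifts used in the numerical study of Polunchenko (2016a).

| Limit law of $T/\gamma$ | $h_F$ | Extra delay, $\mu=0.5$ | Extra delay, $\mu=1.5$ |
|---|---|---|---|
| Exponential | $1$ | 0 | 0 |
| Cheapest law with median at least its mean | $\log2$ | 2.93 | 0.33 |
| Equal mixture of exponentials with means $1/2$ and $3/2$ | $2/3$ | 3.24 | 0.36 |
| Uniform on $[0,2]$ | $1/2$ | 5.55 | 0.62 |
| Gamma with shape $1/4$ | $1/4$ | 11.09 | 1.23 |
| Gamma with shape above 1, lognormal, or degenerate | $0$ | unbounded | unbounded |

For the second row, a median of at least one requires $e^{-h_F}\ge1/2$. Equality is attained by the exponential law of rate $\log2$, capped at the point (about $1.70$) that makes its mean one.

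The table shows that both kinds of departure are penalized. A procedure that inflates its ARL through occasional very long runs loses in delay. So does one that makes its false alarms more regular than exponential.

## 5. Conclusion

For Brownian drift detection with drifts bounded and bounded away from zero, asymptotic exponentiality of the false-alarm time is a consequence of near-minimaxity. This holds under both Pollak's and Lorden's criteria, whether or not an optimal procedure can be written down. Under Pollak's criterion, the asymptotic price of any other law is the logarithm of the reciprocal of its smallest hazard rate.

The results have limits. We do not claim that the remainder in (1.3) or the constant in Theorem 3.9 is optimal, and we have not evaluated $c_{\mathcal M}$ for more than one drift. The Kolmogorov distance controls absolute error, so it does not give the relative size of very small false-alarm probabilities. Finally, the constructions simulate from a known pre-change law with independent increments, and some assumption of this kind is needed. Ramdas (2026, Theorem 2.1) exhibits a composite pre-change class in which a Lorden-minimax procedure alarms at the first observation with probability at least $1/4$, however large its ARL.

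## References

Hadjiliadis, O. and Moustakides, G. V. (2006). Optimal and asymptotically optimal CUSUM rules for change point detection in the Brownian motion model with multiple alternatives. *Theory Probab. Appl.* 50, 75–85.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 2917–2929.

Lan, K. K. G., Simon, R. and Halperin, M. (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Analysis* 1, 207–219.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

Mei, Y. (2008). Is average run length to false alarm always an informative criterion? *Sequential Analysis* 27, 354–376.

Pollak, M. (1985). Optimal detection of a change in distribution. *Ann. Statist.* 13, 206–227.

Pollak, M. and Tartakovsky, A. G. (2009). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. *Theory Probab. Appl.* 53, 430–442.

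Polunchenko, A. S. (2016a). Exact distribution of the Generalized Shiryaev–Roberts stopping time under the minimax Brownian motion setup. arXiv:1601.04262.

Polunchenko, A. S. (2016b). Asymptotic near-minimaxity of the randomized Shiryaev–Roberts–Pollak change-point detection procedure in continuous time. arXiv:1607.03294.

Polunchenko, A. S. (2017). Asymptotic exponentiality of the first exit time of the Shiryaev–Roberts diffusion with constant positive drift. arXiv:1702.08900.

Ramdas, A. (2026). Why ARL control (alone) can be meaningless in sequential change detection, and a fix. arXiv:2612.19498.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* 23, 255–271.

Tajer, A. (2026). Pollak's minimax quickest change detection: Non-asymptotic optimality. arXiv:2608.29491.

Tartakovsky, A. G., Pollak, M. and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the Generalized Shiryaev–Roberts changepoint detection procedures. *Theory Probab. Appl.* 56, 457–484.

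Wald, A. (1947). *Sequential Analysis.* Wiley, New York.

Yakir, B. (1995). A note on the run length to false alarm of a change-point detection policy. *Ann. Statist.* 23, 272–281.
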